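# Lower bounds on the sample size in the randomized reweighting scheme for linear and convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheme of Clarkson and of Adler and Shamir solves a convex program with $n$ constraints and $d$ variables by repeatedly solving a weighted random sample of $\alpha$ constraints and doubling the weights of the violated ones. If the doubling is done in every iteration, $\alpha\ge d^2/\ln2$ is known to give $O(\log n)$ expected iterations for fixed $d$. We show that this is sharp up to an additive term $2d$: for $\alpha<d^2/\ln2-2d$, some linear programs take $\Omega((\log n/\log\log n)^2)$ iterations. For $\alpha\le cd^2$, with $c$ a small constant and $d$ large, we give a linear program on which this algorithm, with high probability, never stops. If the doubling is subject to an acceptance test with any threshold, no bound of the form $\mathrm{poly}(d)\log n$ holds for $\alpha\le(1-\varepsilon)d^2/\ln2$. If bounded multipliers are chosen adaptively, even with knowledge of the optimum, a number of iterations polynomial in $d$ and $\log n$ still requires $\alpha=\Omega(d^2)$.

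*Key words:* Linear programming, convex programming, randomized algorithms, iterative reweighting, lower bounds.

## 1. Introduction

Our subject is the *iterative reweighting* method for convex programs in which the number $n$ of constraints far exceeds the number $d$ of variables. In each iteration the method draws $\alpha$ constraints according to weights, solves the resulting relaxation, and increases the weights of the constraints which its solution violates. We ask how small $\alpha$ can be.

Clarkson [5] introduced the method for linear programs, and Adler and Shamir [1] extended it to convex programs. Their algorithm RANDOPT takes $\alpha=4d^2+d$, and doubles the violated weights only if they make up at most a fraction $\beta=1/(2d)$ of the total. It needs $O(d\log n)$ iterations on the average. For linear and convex quadratic programs of input length $L$, this gives $O(d^2(\log n)L)$ interior point steps. (For linear programs, Lee and Sidford [10] later obtained fewer steps by other means.)

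Gärtner and Welzl [7] gave the sharp form of the underlying sampling lemma. Brise and Gärtner [4] showed that the acceptance test can be omitted and that the constant $4$ can be replaced by any constant above $1/\ln2\approx1.44$. Assadi, Karpov and Zhang [2] use larger multipliers and larger samples to reduce the number of iterations.

These analyses compare two growth rates. With doubling, the total weight grows by a factor of at most about $1+d/\alpha$ per iteration, while some constraint of the optimal basis grows by at least $2^{1/d}$. For $\alpha$ below $d^2/\ln2$ the comparison breaks down. This alone does not make the algorithm slow. A constraint which has become heavy is almost always drawn and stops growing, so the first estimate need not stay tight during a run. We know of no earlier example showing that the method needs samples of quadratic size.

We give two examples, both linear programs. The first shows that the constant of Brise and Gärtner is best possible. Suppose that the violated weights are multiplied by a fixed $\lambda>1$ in every iteration, and put

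$$\alpha^*=\frac{\lambda-1}{\ln\lambda}\,d^2 .$$

For fixed $d$, the expected number of iterations is $O(\log n)$ if $\alpha\ge\alpha^*$. We prove that it can be $\Omega((\log n/\log\log n)^2)$ as soon as $\alpha<\alpha^*-\lambda d$.

The second example shows a stronger failure at a smaller constant. It needs only $d^2$ constraints, each involving at most three variables. If $d$ is large, $\alpha\le cd^2$, and the weights are doubled in every iteration, the algorithm runs forever with probability at least $1-1/d$. The example also defeats adaptive rules which know the optimal solution. With multipliers bounded by a constant, they need superpolynomially many iterations if $\alpha=o(d^2)$. With arbitrary multipliers, they need exponentially many if $\alpha\le cd^2/\ln d$.

Section 2 fixes the model and recalls the upper bound. Sections 3 and 4 treat the two examples and are independent of each other. Section 5 derives the consequences for RANDOPT with an arbitrary threshold $\beta$, and Section 6 lists what remains open.

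## 2. The scheme and some preliminary results

A convex function is to be minimized over $\mathbb R^d$ subject to a set $N$ of $n$ convex constraints. A fixed set $S\subset N$ of at most $d+1$ constraints takes part in every subproblem. We assume:

(A) For every $Q$ with $S\subset Q\subset N$, the subproblem with constraint set $Q$ has a unique optimal solution $x(Q)$. At most $d$ constraints of $N$ are tight at $x(Q)$, and they belong to $Q$.

These are the assumptions of [1], for the subproblems which the scheme can form. All our examples satisfy them.

**Algorithm REWEIGHT.**

*Step 1.* Give weight $1$ to each constraint of $N-S$.

*Step 2.* Make $\alpha$ draws from $N-S$, with probabilities proportional to the weights. Let $Q$ consist of $S$ and the constraints drawn.

*Step 3.* Find the set $V$ of constraints violated by $x(Q)$. If $V=\emptyset$, stop.

*Step 4.* Choose a multiplier $\lambda_t\ge1$, where $t$ is the iteration number. Multiply all weights in $V$ by $\lambda_t$, and return to Step 2.

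The draws are either independent or, for integer weights, made without replacement from the multiset described by the weights, as in [1, 4]. The results of Sections 2–4 hold in both cases. We write $w(h)$ for the weight of a constraint, $W(A)$ for that of a set, and $W=W(N-S)$. The expected number of draws from $A$ is

$$\rho(A)=\alpha W(A)/W .$$

A subscript $t$ on these quantities refers to the beginning of iteration $t$.

The *constant rule* $\lambda$ takes $\lambda_t=\lambda$ for all $t$. For $\lambda=2$ it is the algorithm of [4]. Algorithm RANDOPT$(\alpha,\beta)$ draws without replacement, and takes $\lambda_t=2$ if $W(V)\le\beta(W+|S|)$ and $\lambda_t=1$ otherwise. An *adaptive rule* may choose $\lambda_t$ from the whole input and all draws so far, including those of iteration $t$.

The upper bound below is the argument of [4], written for general $\lambda$.

**Proposition 2.1.** *Under* (A), *the constant rule $\lambda>1$ makes more than $t$ iterations with probability at most*

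$$n\Big(1+\frac{(\lambda-1)d}{\alpha+1}\Big)^t\lambda^{-t/d}.$$

*Hence, for fixed $\lambda$, the expected number of iterations is $O(\log n)$ if $d$ is fixed and $\alpha\ge\alpha^*$. It is $O(d\log n)$ if $\alpha\ge(1+\varepsilon)\alpha^*$ with $\varepsilon>0$ fixed.*

**Proof.** Among $\alpha+1$ draws, at most $d$ are violated by the solution obtained from the others. By symmetry, $E[W(V)]\le dW/(\alpha+1)$. This is the sampling lemma [7]. Thus $E[W_{t+1}]\le n(1+(\lambda-1)d/(\alpha+1))^t$. Every nonempty $V$ contains a constraint which is tight at $x(N)$ [1, Proposition 2.3], so $W_{t+1}\ge\lambda^{t/d}$ if there are more than $t$ iterations. Now apply Markov's inequality. □

We shall also need three facts about a single sample.

**Proposition 2.2.**

(i) *No member of $A$ is drawn with probability at most $e^{-\rho(A)}$.*

(ii) *All members of $A$ are drawn with probability at most $\prod_{h\in A}\rho(h)$.*

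(iii) *If $\alpha\le W/2$, $h\notin A$ and $\rho(h)\le\alpha/4$, then*

$$\Pr[\text{all of }A\text{ is drawn and }h\text{ is not}]\ge e^{-4\rho(h)}\Pr[\text{all of }A\text{ is drawn}].$$

**Proof.** The probability in (i) is at most $(1-W(A)/W)^\alpha$. For (ii), sum over the assignments of distinct draws to the members of $A$, using $(\alpha-i)/(W-i)\le\alpha/W$ in the case without replacement.

In (iii), $h$ is missed with probability at least $(1-2w(h)/W)^\alpha\ge e^{-4\rho(h)}$. Multinomial and multivariate hypergeometric counts are negatively associated [9]: increasing functions of disjoint sets of counts have nonpositive covariance. Apply this to the events "all of $A$ is drawn" and "$h$ is drawn". □

## 3. The critical sample size

In this section $d\ge2$, $\alpha$ and the constant rule $\lambda>1$ are fixed, and $n\to\infty$. Implied constants may depend on $d$, $\alpha$ and $\lambda$. Put

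$$R=\lceil\ln^3n\rceil,\qquad G=\Big\lfloor\frac{\ln n}{2\ln R}\Big\rfloor,\qquad\mu=\frac1{4dn}.$$

Each constraint $h$ has a *class* $i\in\{1,\dots,d\}$, a *generation* $g\in\{0,\dots,G\}$, and the *index* $p(h)=gd+i$. Generation $0$ has one constraint in each class, and forms $S$. For $g\ge1$, each class has $R^{2G-g}$ constraints of generation $g$. We then enlarge generation $1$ until there are $n$ constraints in all. The constraints receive distinct *ranks* $r(h)\in\{1,\dots,n\}$, with earlier generations having higher ranks. With the abbreviation $z=x_1+\dots+x_d$, the problem is

$$(\mathrm P_1)\qquad\begin{aligned}&\text{minimize}&&-z\\&\text{subject to}&&x_i+2\mu\,r(h)\,z\le\mu^{p(h)}\quad\text{for each }h\text{ of class }i,\ \ i=1,\dots,d.\end{aligned}$$

Given $Q\supset S$, take the largest index which $Q$ contains in each class, and let $p(Q)$ be the least of these $d$ numbers. The class of this index is the *lagging class* of $Q$, and its generation is the *depth* of $Q$. The first proposition identifies the violated constraints.

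**Proposition 3.1.** *Problem $(\mathrm P_1)$ satisfies* (A). *The value of $z$ at $x(Q)$ is*

$$z(Q)=\min_T\frac{\sum_{h\in T}\mu^{p(h)}}{1+2\mu\sum_{h\in T}r(h)},\tag{1}$$

*where $T\subset Q$ contains one constraint of each class. Exactly one constraint of each class is tight, and its index is at least $p(Q)$. The violated constraints are the following.*

(i) *In the lagging class: all those of index above $p(Q)$, and those of index $p(Q)$ which outrank every member of $Q$ of that index.*

(ii) *In any other class: those of index above $p(Q)$ which outrank every member of $Q$ in that class with index above $p(Q)$.*

**Proof.** Write constraint $h$ as $x_i\le u_h(z)$, where $u_h(z)=\mu^{p(h)}-2\mu r(h)z$. A value $z$ is attainable exactly when $z\le\sum_i\min_hu_h(z)$, the minimum being over the members of $Q$ in class $i$. This is equivalent to $z\le z(Q)$. At $z=z(Q)$ equality holds, which forces $x_i=\min_hu_h(z)$ for all $i$.

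Let $B=\mu^{p(Q)}$. All denominators in (1) lie in $[1,3/2]$. All numerators are at least $B$, and one is at most $(1+d\mu)B$. Hence $2B/3\le z(Q)\le3B/2$, and $0<2\mu r(h)z(Q)\le3B/8$ for every $h$. So at $z=z(Q)$,

$$u_h>B\ \text{ if }p(h)<p(Q),\qquad\tfrac58B\le u_h<B\ \text{ if }p(h)=p(Q),\qquad u_h<\mu B\ \text{ if }p(h)>p(Q).$$

In the second group, $u_h$ is strictly decreasing in the rank. The same holds in the third, since one step in rank contributes $2\mu z(Q)>\mu B$, which exceeds any difference between the right-hand sides there. The assertions follow. □

For $g\ge1$, let $N_{i,g}$ be the set of constraints of class $i$ and generation at least $g$. Then

$$|N_{i,g+1}|\le|N_{i,g}|/R,\qquad|N_{i,g}|\ge R^G\ge\sqrt n/R\qquad(1\le g\le G).$$

Let $t_g$ be the first iteration which draws a constraint of generation at least $g$. An iteration of depth at least $g$ will be called a *$g$-iteration*. Let $e_i$ be the constraint of lowest rank in class $i$, and define

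$$\Phi_g=\sum_{i=1}^d\ln\frac{W(N_{i,g})}{w(e_i)}.$$

By Proposition 3.1, $e_i$ can be violated only when class $i$ is lagging. The next proposition says that shallow iterations do not help the later generations.

**Proposition 3.2.**

(i) *Up to the beginning of iteration $t_g$, all members of $N_{i,g}$ have the same weight.*

(ii) *An iteration of depth less than $g$ does not decrease $\Phi_g$, and does not increase $W(N_{i,j})/W(N_{i,g})$ for any $j>g$.*

**Proof.** Suppose the depth is less than $g$. Then all members of $N_{i,g}$ have index above $p(Q)$. If class $i$ is lagging, all of them are violated. Otherwise, the violated ones are those above a certain rank, and $e_i$ is not among them. Before $t_g$ that rank belongs to an earlier generation, so none is violated. This proves (i) and the claim about $\Phi_g$. In either case, if a member of $N_{i,j}$ is violated then so is all of $N_{i,g}-N_{i,j}$, which proves the claim about the ratio. □

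We shall only consider the first $\ln^2n$ iterations. The two ways of drawing can be coupled to agree on all of them with probability $1-O(\ln^2n/n)$, so we assume independent draws. Put

$$\kappa=\frac{(\lambda-1)d^2}{\alpha+\lambda d}-\ln\lambda .$$

Note that $\kappa>0$ exactly when $\alpha<\alpha^*-\lambda d$.

**Proposition 3.3.** *Suppose that, for every $i$, no constraint carries more than a fraction $\omega$ of $W(N_{i,g})$. Given the past, and given that the current iteration is a $g$-iteration, the expected increase of $\Phi_g$ is at least $\kappa-(\lambda-1)d\omega$.*

**Proof.** Condition further on which draws fall in which of the sets $N_{i,g}$. Let $\nu_i\ge1$ be their numbers, so that $\sum_i\nu_i\le\alpha$. Fix $i$, condition also on the draws outside $N_{i,g}$, and let $Q'$ consist of these draws and $S$.

For $h\in N_{i,g}$ put $\zeta(h)=z(Q'\cup\{h\})$. The set $Q'\cup\{h\}$ has depth at least $g$, so $h$ is its tight constraint of class $i$. If $\zeta(h)=\zeta(h')$, the two optimal solutions agree in $z$ and in every coordinate other than $x_i$. They therefore coincide, and $h=h'$. Thus $\zeta$ is injective. By (1), $z(Q)$ is the least value of $\zeta$ among the $\nu_i$ draws, and every $h$ with a smaller value is violated.

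Arrange $N_{i,g}$ along $[0,1]$ in increasing order of $\zeta$, as intervals with lengths proportional to the weights. The violated fraction $X_i$ of $W(N_{i,g})$ is then at least $U-\omega$, where $U$ is the minimum of $\nu_i$ independent uniform points. Since $1/(1+(\lambda-1)u)\ge(1-u)^{\lambda-1}$,

$$E\ln(1+(\lambda-1)U)=\int_0^1\frac{(\lambda-1)(1-u)^{\nu_i}}{1+(\lambda-1)u}\,du\ge\frac{\lambda-1}{\nu_i+\lambda}.$$

Replacing $U$ by $X_i$ loses at most $(\lambda-1)\omega$. At most one $e_i$ is violated, so $\Phi_g$ increases by at least $\sum_i\ln(1+(\lambda-1)X_i)-\ln\lambda$. Finally, $\sum_i1/(\nu_i+\lambda)\ge d^2/(\alpha+\lambda d)$. □

So when $\kappa>0$, the generations not yet reached fall behind at a steady rate. The time needed to reach them then grows geometrically.

**Theorem 3.4.** *Let $d\ge2$, $\lambda>1$ and $\alpha<\alpha^*-\lambda d$ be fixed. With probability tending to $1$ as $n\to\infty$, the constant rule $\lambda$ makes $\Omega((\log n/\log\log n)^2)$ iterations on $(\mathrm P_1)$.*

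**Proof.** Let $D=\lfloor\frac14\log_\lambda n\rfloor$. We claim that, for some $s_0=O(\log\log n)$, the following hold with probability tending to $1$.

(a) In the first $\ln^2n$ iterations, no member of a set $N_{i,j}$ is drawn while $W(N_{i,j})\le W/R$.

(b) For all $g$ and all $s\ge s_0$: if the first $s$ $g$-iterations occur before iteration $t_g+D$, they increase $\Phi_g$ by at least $\kappa s/2$ in total.

The sets $N_{i,j}$ of one class are nested, so (a) fails with probability at most $d\alpha(\ln^2n)/R=o(1)$.

For (b), Proposition 3.2(i) shows that before iteration $t_g+D$ we may use Proposition 3.3 with $\omega=\lambda^DR/\sqrt n=o(1)$. The increments of $\Phi_g$ in successive $g$-iterations thus have conditional means at least $3\kappa/4$, and absolute values at most $d\ln\lambda$. When this sequence ends, continue it by the constant $\kappa$. By Azuma's inequality [3], its first $s$ terms sum to less than $\kappa s/2$ with probability $e^{-\Omega(s)}$. Summing over $s\ge s_0$ and over the $G\le\ln n$ values of $g$ proves the claim.

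Assume (a) and (b), and fix $g$. For $j\ge g$, let $n_j$ be the number of $g$-iterations before iteration $t_j$. Consider any $j$ with $g\le j\le G-2$ and $t_{j+2}\le\min(t_g+D,\ln^2n)$.

Some iteration $\tau<t_{j+2}$ has depth at least $j+1$. Otherwise Proposition 3.2(ii) would give $W(N_{i,j+2})\le W(N_{i,j+1})/R$ for all $i$ at time $t_{j+2}$, contrary to (a). Since $\tau\ge t_j$,

$$n_{j+2}\ge n_j+1.\tag{2}$$

Now suppose that $n_j\ge s_0$. At time $t_g$ we have $\Phi_g=\sum_i\ln|N_{i,g}|$. By (b) and Proposition 3.2(ii), at time $t_j$ some class $i$ satisfies

$$W(N_{i,g})\ge e^{\kappa n_j/(2d)}\,|N_{i,g}|\,w(e_i).$$

At that time $W(N_{i,j+1})=|N_{i,j+1}|\,w(e_i)$, by Proposition 3.2(i). So the ratio $W(N_{i,j+1})/W(N_{i,g})$ is at most $e^{-\kappa n_j/(2d)}/R$. By (a), it exceeds $1/R$ at time $\tau$. It increases only in $g$-iterations, and then by a factor of at most $\lambda$. Hence

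$$n_{j+2}\ge\Big(1+\frac{\kappa}{2d\ln\lambda}\Big)n_j.\tag{3}$$

On the other hand $n_{j+2}\le D$, because no $g$-iteration precedes $t_g$. By (2) and (3), there is $M=O(\log\log n)$ such that $t_{g+M}>\min(t_g+D,\ln^2n)$ whenever $1\le g\le G-M$. Therefore

$$t_G\ge\min\big(\ln^2n,\ D\lfloor(G-1)/M\rfloor\big)=\Omega\big((\log n/\log\log n)^2\big).$$

By Proposition 3.1(i), the algorithm cannot stop before $t_G$. □

## 4. A problem on which the scheme does not stop

From now on $d$ is sufficiently large. In this section all constants are absolute. Put

$$b=\lfloor d/30\rfloor,\qquad k=15b,\qquad m=d-k,$$

so that $b\ge d/60$ and $d/4\le k\le d/2\le m$. The variables are $x_1,\dots,x_k$ and $y_1,\dots,y_m$, and $x_0$ denotes the constant $1$. The problem is

$$(\mathrm P_2)\qquad\begin{aligned}&\text{minimize}&&5m\sum_{j=1}^kx_j+\sum_{l=1}^my_l\\&\text{subject to}&&x_j\ge2x_{j-1}-1,&&1\le j\le k,\\&&&y_l\ge2(x_{15(i-1)}-x_{15i})-1,&&1\le i\le b,\ 1\le l\le m,\\&&&x\ge0,\quad y\ge0.\end{aligned}$$

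The nonnegativity constraints form $S$. We call the constraints of the first row *switches* and those of the second row *decoys*. *Block* $i$ consists of the switches $15i-14,\dots,15i$ and the $m$ decoys with that value of $i$. Any prescribed number $n\ge d^2$ of constraints is reached by adding $y_1\ge-1$, $y_1\ge-2,\dots$, which are never tight or violated.

**Proposition 4.1.** *Problem $(\mathrm P_2)$ satisfies* (A). *If $Q$ contains all the switches, then $V=\emptyset$. Otherwise $V$ consists of the first switch not in $Q$, together with the decoys of its block which are not in $Q$. The same is true if $\frac12(\|x\|^2+\|y\|^2)$ is added to the objective.*

**Proof.** Let $j$ be the first missing switch, or $k+1$ if there is none. Put $x^*_i=1$ for $i<j$ and $x^*_i=0$ for $i\ge j$. Put $y^*_l=1$ if $j\le k$ and $Q$ contains the $l$th decoy of the block of $j$, and $y_l^*=0$ otherwise. This point violates exactly the stated constraints. It has one tight constraint per variable, and these lie in $Q$.

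Any point feasible for $Q$ has $x\ge x^*$ and $y_l\ge y_l^*-2\Delta$, where $\Delta=\sum_i(x_i-x_i^*)$. Take a linear function whose $x$-coefficients are at least $5m$ and whose $y$-coefficients lie in $[1,2]$. Its value at $(x,y)$ exceeds that at $(x^*,y^*)$ by at least $m\Delta$, and if $\Delta=0$ then $y\ge y^*$. So $(x^*,y^*)$ is its unique minimizer. The gradients of both objectives at $(x^*,y^*)$ have this form. □

All results of this section therefore hold also for a separable, strictly convex quadratic program.

A block is *active* when one of its switches is violated. Its switches then take turns in gaining weight, while its light decoys gain almost every time. So the switches cannot be kept heavy without making the decoys heavy, and there are too many decoys for that.

To make this precise, put $c_0=e^{-41}$ and assume $k\le\alpha\le c_0d^2$. (If $\alpha<k$, the algorithm cannot stop at all.) The *level* $\ell_t=W_t/\alpha$ is nondecreasing and at least $2$, and $\rho_t(h)=w_t(h)/\ell_t$.

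Two quantities measure how unusual iteration $t$ is. Let $\xi_t$ be the value of $\rho_t$ at the violated switch, or $0$ if there is none. Let $\sigma_t$ be the maximum, over the blocks, of the sum of $\ln(1/\rho_t(q))$ over the drawn decoys $q$ of the block with $\rho_t(q)<1$. Given the past,

$$\Pr[\xi_t>z]\le ke^{-z}\quad(z\ge0),\qquad\Pr[\sigma_t>z]\le be^{-z/4}\quad(z\ge4m).\tag{4}$$

The first bound follows from Proposition 2.2(i). For the second, a block has at most $2^m$ sets of decoys whose sum exceeds $z$. By Proposition 2.2(ii), each is drawn with probability at most $e^{-z}$.

The following proposition is deterministic and holds for arbitrary multipliers.

**Proposition 4.2.** *Let $1\le\theta\le H$ and $a_0=\max(64,\,2\ln(H/\theta))$, and suppose $\alpha a_0\le c_0d^2$. Suppose that iteration $t$ is reached, and that*

(H1) *$w_\tau(h)\le H\sqrt{\ell_\tau\ell_t}$ for every switch $h$ and every $\tau\le t$;*

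(H2) *every $\tau<t$ satisfies $\sigma_\tau\le4m$ or $6\sigma_\tau<\ln(\ell_t/\ell_\tau)$.*

*Then at least $b/2$ switches have $\rho_t<\theta$.*

**Proof.** Call a decoy $q$ *heavy* if $\rho_\tau(q)\ge e^{-32}$ at some time $\tau\le t$ with $\ell_\tau\ge e^{-3a_0}\ell_t$.

Consider the decoys for which this happens with $e^{-i-1}\ell_t<\ell_\tau\le e^{-i}\ell_t$. At the last time $\tau\le t$ with level in this range, each of them weighs at least $e^{-33-i}\ell_t$, and the total weight is at most $\alpha e^{-i}\ell_t$. So there are at most $e^{33}\alpha$ of them. Summing over the integers $0\le i\le3a_0$, the number of heavy decoys is at most

$$9e^{32}a_0\alpha\le d^2/480\le bm/4 .$$

It therefore suffices to show that a block whose switches all have $\rho_t\ge\theta$ contains at least $m/2$ heavy decoys.

Fix such a block. Take the iterations $\tau<t$ in which it was active, *latest first*, and represent them by consecutive intervals of lengths $\ln\lambda_\tau$, starting at $0$. Each of these iterations multiplies exactly one switch of the block. So the intervals fill $[0,U]$, where

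$$U=\sum_h\ln w_t(h)\ge15\ln\ell_t>0,$$

the sum being over the switches of the block.

We first show:

$$\text{if }a\ge a_0\text{ and the interval of }\tau\text{ meets }[0,14a],\text{ then }\ell_\tau\ge e^{-3a}\ell_t.\tag{5}$$

Between times $\tau$ and $t$, the $14$ switches of the block not violated in iteration $\tau$ gain a combined factor of at most $e^{14a}$. One of them thus has $w_\tau(h)\ge e^{-a}\theta\ell_t$. By (H1), $\sqrt{\ell_\tau/\ell_t}\ge e^{-a}\theta/H\ge e^{-3a/2}$, which is (5).

For a decoy $q$ of the block and $u\ge0$, let $v_q(u)$ be $\ln(\ell_t/w_t(q))$ plus the length of the part of $[0,u]$ covered by iterations in which $q$ was not drawn. By Proposition 4.1, these are the iterations which multiplied $q$. Hence $v_q$ is nondecreasing and $v_q\le\ln\ell_t\le U/15$. Moreover, $w_\tau(q)\le e^{-v_q(u)}\ell_t$ whenever $u$ lies in the interval of $\tau$.

For $a\ge a_0$ put $E_a=\{q: v_q(14a)>7a\}$, and let $q\in E_a-E_{2a}$. Then $28a<U$ and $v_q(28a)-v_q(14a)<7a$. So $q$ is drawn on at least half of $[14a,28a]$. In any iteration meeting this interval, (5) gives $\ell_\tau\ge e^{-6a}\ell_t$. Consequently $\rho_\tau\le e^{-a}$ on $E_a$, and by (H2) either $\sigma_\tau\le4m$ or $\sigma_\tau<a$. In both cases the iteration draws at most $4m/a$ members of $E_a$. Averaging over the interval gives $|E_a-E_{2a}|\le8m/a$. Since $E_a$ is empty for large $a$,

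$$|E_{a_0}|\le\sum_{i\ge0}\frac{8m}{2^ia_0}\le\frac m4 .$$

Finally, let $q$ be neither heavy nor in $E_{a_0}$, and put $u=\min(14a_0,U)$. Then $v_q(0)>0$ and $v_q(u)\le u/2$, so $q$ is drawn on at least half of $[0,u]$. In an iteration meeting $[0,u]$, (5) and (H2) give $\rho_\tau(q)<e^{-32}$ and $\sigma_\tau\le\max(4m,a_0/2)=4m$. Here we used $a_0\le c_0d^2/k\le m$. Such an iteration draws at most $m/8$ of these decoys, so there are at most $m/4$ of them. At least $m/2$ decoys of the block remain, and they are heavy. □

We apply this first to adaptive rules.

**Theorem 4.3.** *There is a constant $c>0$ such that, for all large $d$ and all $n\ge d^2$, every adaptive rule satisfies the following on $(\mathrm P_2)$.*

(i) *Suppose that the multipliers are at most $\Lambda$, where $\Lambda\ge2$. If $2\le K\le d^{1/3}$ and $\alpha\le cd^2/\ln(\Lambda K)$, then with probability at least $1-1/d$ there are more than $d^K$ iterations.*

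(ii) *With no bound on the multipliers, if $\alpha\le cd^2/\ln d$, then with probability at least $1-1/d$ there are more than $e^{cd}$ iterations.*

**Proof.** (i) Call an iteration exceptional if $\xi_\tau>(K+2)\ln d$ or $\sigma_\tau>4m$. Until one occurs, (H2) holds, and (H1) holds with $H=\Lambda(K+2)\ln d$. Indeed, the weight of a switch is either $1$ or $\lambda_\tau\xi_\tau\ell_\tau$, where $\tau$ is the last iteration which violated it.

Take $\theta=\frac18\ln d$. Then $a_0=O(\ln(\Lambda K))$, so Proposition 4.2 applies if $c$ is small. By repeated use of Proposition 2.2(iii), the next sample contains all the switches with probability at most $(1-d^{-1/2})^{b/2}\le e^{-\sqrt d/120}$. By (4), the probability of stopping within $d^K$ iterations is at most

$$d^K\big(kd^{-K-2}+be^{-m}+e^{-\sqrt d/120}\big)\le1/d .$$

(ii) Condition (H1) always holds with $H=\alpha$. Take $\theta=1$, so that $a_0=O(\ln d)$, and call an iteration exceptional only if $\sigma_\tau>4m$. As before, the probability of stopping within $T$ iterations is at most

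$$T\big(be^{-m}+(1-e^{-4})^{b/2}\big)=Te^{-\Omega(d)}.\qquad\square$$

In an infinite run, exceptional iterations cannot be excluded. We show that their effect fades as the level rises, and that they are too rare to let the last switch keep up.

**Theorem 4.4.** *There is a constant $c>0$ such that, for all large $d$, all $n\ge d^2$ and all $\alpha\le cd^2$, with probability at least $1-1/d$ the constant rule $\lambda=2$ never stops on $(\mathrm P_2)$.*

**Proof.** Take $c=c_0/64$ and $z_0=100\ln d$. Write $E_t$ for expectation given the iterations before $t$. All per-iteration variables defined below are set to $0$ after the algorithm has stopped. Put

$$\eta_t=\max\big(\xi_t\,\mathbf 1[\xi_t>z_0],\ \sigma_t\,\mathbf 1[\sigma_t>4m]\big).$$

Then $\eta_t$ is either $0$ or larger than $z_0$. By (4), given the past,

$$\Pr[\eta_t>z]\le de^{-z/4}\qquad(z\ge z_0).\tag{6}$$

Say that an iteration $\tau<t$ is *felt* at $t$ if $\eta_\tau>0$ and $\ell_t\le e^{6\eta_\tau}\ell_\tau$. Let $Y_t$ be the largest $\eta_\tau$ over such $\tau$, or $0$ if there is none.

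*(a) At time $t$, at least $b/2$ switches have $\rho_t<\theta_t$, where $\theta_t=\min(\max(z_0,Y_t),4m)/800$.*

If $Y_t>4m$, this holds because the values $\rho_t$ sum to $\alpha\le cd^2$. Otherwise we apply Proposition 4.2 with $\theta=\theta_t$ and $H=2\max(z_0,Y_t)=1600\theta_t$, so that $a_0=64$.

An iteration with $\sigma_\tau>4m\ge Y_t$ is not felt at $t$, which gives (H2). For (H1), it is enough to bound the weight $2\xi_\tau\ell_\tau$ which a switch has just after being doubled in iteration $\tau$. If $\xi_\tau\le H/2$, this weight is at most $H\ell_\tau$. Otherwise $\eta_\tau\ge\xi_\tau>Y_t$, so $\tau$ is not felt and $\sqrt{\ell_t/\ell_\tau}>e^{3\xi_\tau}\ge2\xi_\tau$. The weight is then at most $\sqrt{\ell_\tau\ell_t}$. This proves (a).

Let $I_t$ be the indicator that switches $1,\dots,k-1$ are all drawn in iteration $t$. Put

$$A_t=\mathbf 1[\xi_t\ge d^{-6}],\qquad Z_t=e^{Y_t/200}\,\mathbf 1[Y_t>0],\qquad\Gamma_t=5d\,\eta_te^{\eta_t/100}.$$

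*(b) $E_tI_t\le d^{-6}+Z_t\,E_tA_t$.*

If $Y_t=0$, then (a) and Proposition 2.2(iii) give $E_tI_t\le(1-d^{-1/2})^{b/2-1}\le d^{-6}$. If $Y_t>0$, choose a switch $j<k$ with $\rho_t(j)<\theta_t$, and note that $\theta_t\le\min(Y_t/800,\alpha/4)$. If $\rho_t(j)<d^{-6}$, then $E_tI_t\le d^{-6}$. Otherwise $A_t=1$ whenever $j$ is the first missing switch. By Proposition 2.2(iii), this event has probability at least $e^{-Y_t/200}E_tI_t$.

*(c) For every $T$, $\sum_{t\le T}Z_tA_t\le\sum_{t\le T}Z_t^2A_t\le\sum_{t\le T}\Gamma_t$.*

Fix $\tau$ with $\eta_\tau>0$. An iteration $t$ with $A_t=1$ at which $\tau$ is felt doubles a switch whose weight lies between $d^{-6}\ell_\tau$ and $\alpha e^{6\eta_\tau}\ell_\tau$. For each switch this happens at most $1+\log_2(d^8e^{6\eta_\tau})\le10\eta_\tau$ times. So there are at most $5d\eta_\tau$ such iterations. Charging each term $Z_t^2A_t$ to an iteration $\tau$ attaining $Y_t$ proves (c).

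*(d) The last switch is rarely violated.*

For large $d$ we have $z^2e^{z/50}\le e^{z/8}$ whenever $z\ge z_0$. Integrating (6),

$$E_t\Gamma_t\le E_t\Gamma_t^2\le25d^2\cdot2de^{-z_0/8}\le d^{-6}.$$

Let $J_T=\sum_{t\le T}I_t$. By (b) and (c),

$$J_T\le2Td^{-6}+\sum_{t\le T}(I_t-E_tI_t)+\sum_{t\le T}Z_t(E_tA_t-A_t)+\sum_{t\le T}(\Gamma_t-E_t\Gamma_t).$$

Each of the three sums is a martingale with second moment at most $T$. For the middle one, the second moment is at most $\sum_{t\le T}E[Z_t^2A_t]$, which (c) bounds by $Td^{-6}$. Chebyshev's inequality gives $\Pr[J_T>T/(2d)]\le144d^2/T$. Apply this with $T=2^id^4$ for all $i\ge0$. Since $J_T$ is nondecreasing, with probability $1-O(d^{-2})$ we have

$$J_t\le t/d\qquad\text{for all }t\ge d^4.\tag{7}$$

We can now bound the probability of stopping. By (6), all of $\eta_1,\dots,\eta_{d^4}$ vanish, except with probability $d^{-20}$. While they vanish, (b) shows that each iteration is the last with probability at most $d^{-6}$. So the algorithm stops within $d^4$ iterations with probability $O(d^{-2})$.

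After $t$ iterations without stopping, some switch has weight at least $2^{t/k}\ge2^{2t/d}$, while switch $k$ has weight at most $2^{J_t}$. If $J_t\le t/d$, iteration $t+1$ draws switch $k$ with probability at most $\alpha2^{-t/d}$. By (7), the probability of ever stopping is at most

$$O(d^{-2})+\sum_{t\ge d^4}\alpha2^{-t/d}\le1/d.\qquad\square$$

## 5. Complexity results for RANDOPT

For fixed $d$, a sufficiently strict acceptance test limits the number of doublings to $O(d\log n)$, whatever the sample size. We show that below the critical constant no threshold gives a useful bound on the number of iterations.

Let $C(d,\alpha,\beta)$ be the supremum, over linear programs in $d$ variables satisfying (A), of the expected number of iterations of RANDOPT$(\alpha,\beta)$ divided by $\ln n$. By Proposition 2.1, $C(d,\alpha,1)=O(d)$ when $\alpha\ge(1+\varepsilon)d^2/\ln2$.

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all large $d$, all $\alpha\le(1-\varepsilon)d^2/\ln2$ and all $\beta\in[0,1]$,*

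$$C(d,\alpha,\beta)\ge e^{c_\varepsilon d}.$$

**Proof.** By Theorem 4.3(ii) with $n=d^2$, we may assume $\alpha>cd^2/\ln d$. Put $\delta=\varepsilon/8$. Terms $o(\cdot)$ refer to $d\to\infty$. There are two cases.

(i) $\alpha\beta<(1-\delta)d$. Then $\beta=o(1)$. Minimize $\sum_ix_i$ subject to $x_i\ge v$ for $1\le i\le d$ and $v=0,1,\dots,d^3$, where the constraints with $v=0$ form $S$. Until the first doubling, each sample is a uniformly random $\alpha$-subset of $N-S$.

For each variable in turn, inspect its constraints in $N-S$ in decreasing order of $v$, until a drawn one is found or none is left. Then inspect the remaining constraints in a fixed order. If $|V|\le\beta n$, only $o(d)$ variables have no drawn constraint. In that event, $(1-o(1))d$ drawn constraints are among the first $\lfloor\beta n\rfloor+d$ inspected. The number of drawn constraints among these is hypergeometric, with mean at most $(1-\delta+o(1))d$. Chernoff's bound holds for this distribution [8], so $\Pr[|V|\le\beta n]\le e^{-\Omega(\delta^2d)}$. The expected time to the first doubling or stop is thus $e^{\Omega(\delta^2d)}$, while $\ln n=O(\ln d)$.

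(ii) $\alpha\beta\ge(1-\delta)d$. Use $(\mathrm P_1)$ in $d'=\lfloor(1-2\delta)d\rfloor$ variables. Each remaining variable is minimized subject only to a nonnegativity constraint in $S$. Then $\alpha\beta\ge(1+\delta)d'$, and $\kappa=d'^2/(\alpha+2d')-\ln2$ exceeds a positive constant depending only on $\varepsilon$.

Proposition 3.2 is unaffected by skipped doublings. It remains to bound the probability of a skip, given a $g$-iteration. As in Section 3 we may assume independent draws. We compare two sample sizes, a device used for tail estimates in [6, 7].

Give each draw an independent uniform label. Suppose $T$ is a set of $d'$ draws, one in each $N_{i,g}$, and let $\chi(T)$ be the indicator of this property. Say that a further draw *displaces* $T$ if it is violated by $x(T\cup S)$, or repeats a member of $T$ with a smaller label. Let $\phi(T)$ be the probability of this. A sample has depth at least $g$ exactly when it contains such a set $T$ which no other draw displaces. By Proposition 3.1, $T$ is then unique. So $s$ draws have depth at least $g$ with probability

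$$\pi_s=\binom s{d'}E\big[\chi(T)(1-\phi(T))^{s-d'}\big],$$

and $\pi_s$ is nondecreasing in $s$.

A skip requires $\phi(T)>\beta$. With $s=\lfloor(1-\delta/2)\alpha\rfloor$, its conditional probability is therefore at most

$$(1-\beta)^{\alpha-s}\,\frac{\binom\alpha{d'}}{\binom s{d'}}\,\frac{\pi_s}{\pi_\alpha}\le e^{-\delta(1+\delta)d'/2}\Big(\frac{1+o(1)}{1-\delta/2}\Big)^{d'}\le e^{-(\delta^2/4-o(1))d'}.$$

A skip lowers the increment of $\Phi_g$ by at most $d'\ln2$. For large $d$, Proposition 3.3 thus holds with $\kappa/2$ in place of $\kappa$. Now fix $d$ and let $n\to\infty$. The proof of Theorem 3.4 gives $C(d,\alpha,\beta)=\infty$. □

The running time bounds of [1] combine $O(d\log n)$ iterations with the cost of a subproblem of size $O(d^2)$. With bounded multipliers, neither order can be reduced.

**Corollary 5.2.** *Consider an adaptive rule whose multipliers are at most a constant $\Lambda\ge2$, and whose sample size $\alpha_d$ depends only on $d$. Suppose that its expected number of iterations on $(\mathrm P_2)$ is bounded by a polynomial in $d$ and $\log n$. Then $\alpha_d=\Omega(d^2)$. Moreover, for large $d$ and $n\ge\max(d^2,\alpha_d^2)$, that expected number is $\Omega(d\log n)$.*

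**Proof.** The first claim follows from Theorem 4.3(i), with $n=d^2$ and $K$ a large constant. For the second, each iteration multiplies at most one switch. By Proposition 2.2(ii), iteration $t$ is the last with probability at most $\Lambda^{t-1}(\alpha_d/(n-d))^k$. The algorithm therefore stops within $\frac k4\log_\Lambda n$ iterations with probability at most $(2n^{-1/4})^k=o(1)$. □

In particular, if each subproblem is charged $\sqrt{\alpha_d}\,L$ interior point steps, as in [1], no such rule improves the total of order $d^2(\log n)L$.

## 6. Concluding remarks

1. Our bounds concern schemes which draw a fresh sample in each iteration and multiply all violated weights by a common factor. They do not cover methods which carry constraints over from one subproblem to the next, or which update weights according to the amount of violation. They also say nothing about the steps which an interior point method actually needs on the subproblems.

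2. Theorem 3.4 and Proposition 2.1 locate, to within $\lambda d$, the sample size at which the bound $O(\log n)$ fails for the constant rule. For $\lambda=2$, the size at which termination itself fails is determined only up to a constant factor, and the constant in Theorem 4.4 is very small. We do not know whether the two thresholds coincide.

3. For unbounded adaptive multipliers, a factor $\ln d$ separates Theorem 4.3(ii) from the upper bound. We do not know whether it can be removed.
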